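# The critical Hölder exponent for a Mann-type algorithm for maximal monotone mappings in $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a $p$-uniformly convex real Banach space, not necessarily smooth, with normalized duality mapping $J$, and let $A:E\to E^*$ be a maximal monotone mapping with a zero. We study the algorithm
$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n),\quad n\ge1,$$
without the hypothesis of Camara, Sene and Djitte that $J^{-1}A$ is accretive. We prove that if $A$ has modulus of continuity $o(t^{(p-1)/(p+1)})$ on bounded sets, then $\{x_n\}$ converges strongly to the zero of least norm, provided that $\theta_n$ decreases slowly to $0$, $\sum\lambda_n\theta_n=\infty$, and $\lambda_n$ is small enough relative to $\theta_n$. For each $p\ge2$ this regularity is optimal in the class of $p$-uniformly convex spaces: with $O$ in place of $o$, the theorem fails in $L_p$ when $p>2$, and in a renormed Hilbert space when $p=2$. In $L_q$, $1<q<2$, we obtain a smaller sufficient exponent.

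*2020 Mathematics Subject Classification.* 47H05, 47J25, 46B20.

*Key words and phrases.* Maximal monotone mapping, $p$-uniformly convex space, duality mapping, critical exponent.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. Its normalized duality mapping is
$$Jx=\{a\in E^*:\langle x,a\rangle=\|x\|^2=\|a\|^2\}.$$
A mapping $A:E\to E^*$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y$. It is *maximal monotone* if, in addition, its graph has no proper monotone extension. A mapping $B:E\to E$ is *accretive* if for all $x,y$ there is $j\in J(x-y)$ with $\langle Bx-By,j\rangle\ge0$. Derivatives of convex functions are monotone, so the equation $Ax=0$ includes differentiable convex minimization.

This paper concerns the explicit algorithm
$$x_1\in E,\qquad x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n),\quad n\ge1. \tag{1.1}$$
In a Hilbert space it is the regularized iteration of Bruck [4]. Versions for accretive operators in Banach spaces were studied by Reich [18] and by Chidume and Djitte [8], among others.

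For monotone mappings, the usual approach takes the step in the dual space:
$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big).$$
Convergence theorems for schemes of this type, under uniform convexity and uniform smoothness assumptions, are given by Alber and Ryazantseva [1], Chidume and Idu [9], and Mendy, Sene and Djitte [16]. They do not apply to (1.1), which averages in $E$. For (1.1), the following result is available.

**Theorem CSD** (Camara, Sene and Djitte [6, Theorem 3.2]). *Suppose that $E$ is $q$-uniformly smooth and $p$-uniformly convex, that $A:E\to E^*$ is bounded, maximal monotone and has a zero, and that $J^{-1}A$ is accretive. Suppose that the decreasing sequences $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy*
$$\theta_n\to0,\quad \sum\lambda_n\theta_n=\infty,\quad \lambda_n^{q-1}=o(\theta_n),\quad \frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\to0,\quad \sum\lambda_n^q<\infty.$$
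*Then, for some $\gamma_0>0$, the condition $\lambda_n^{q-1}\le\gamma_0\theta_n$ for all $n$ implies that (1.1) converges strongly to a zero of $A$.*

**Remark 1.1.** Accretivity of $J^{-1}A$ is automatic in a Hilbert space. In $L_q$, $q\ne2$, it can fail even for the derivative of a convex quadratic function of rank one (Section 4.1).

Algorithm (1.1) can also be viewed as a generalized Frank–Wolfe method, since it moves $x_n$ towards the minimizer of $s\mapsto\langle s,Ax_n\rangle+\frac{\theta_n}2\|s\|^2$. For monotone problems on compact convex subsets of $\mathbb R^d$, such dynamics have been analysed through a gap function. Hofbauer and Sandholm [11] and Hough [12] treat $C^1$ mappings, and Chen and Mazumdar [7] treat Lipschitz mappings. In the negative direction, non-Euclidean descent methods can fail for discontinuous subgradients of convex functions [13, 17].

Our aim is to find how much continuity is needed to replace accretivity. We prove the following.

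* In every $p$-uniformly convex space, a modulus of continuity $o(t^{(p-1)/(p+1)})$ on a suitable ball gives strong convergence to the zero of least norm, under the parameter conditions of Theorem 3.3. No smoothness of $E$ is required.
* In $L_q$, $1<q<2$, the exponent can be lowered from $1/3$ to $\max\{\frac14,\frac{q-1}{2q-1}\}$.
* In $L_q(\mathbb R)$, $q\neq2$, every choice of sufficiently small steps fails for some monotone mapping that is Hölder continuous with exponent $\frac{q-1}{q+1}$ and a fixed constant (Theorem 4.1). Together with an example for $p=2$, this shows that the first result is optimal for every $p\ge2$.

Theorem CSD allows discontinuous mappings, so our theorem does not contain it. Theorem 4.1 shows that its accretivity hypothesis cannot simply be deleted. For $1<q<2$ we do not determine the exact exponent of $L_q$.

We borrow the gap function from [7, 11, 12] and, as in [12], pass to continuous time. Estimating the gap one step at a time leaves an error of order $\|Ax_{n+1}-Ax_n\|^{p/(p-1)}$. Hölder continuity makes this $o(\lambda_n)$ only for exponents above $(p-1)/p$. To reach $(p-1)/(p+1)$, we show that monotonicity makes $A$ more regular along the trajectory than on the space. The argument uses a commutator estimate modelled on that of Constantin, E and Titi [10] for the Euler equations, and Marchaud's passage from second to first differences [15].

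## 2. Preliminaries

We write $B(x,R)$ for a closed ball and $q'=q/(q-1)$. The space $E$ is *$p$-uniformly convex*, $p\ge2$, if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. By Xu [20], this is equivalent to the existence of $c>0$ such that
$$\Big\|\frac{u+v}2\Big\|^p\le\frac12\|u\|^p+\frac12\|v\|^p-c\|u-v\|^p\qquad(u,v\in E). \tag{2.1}$$

Such a space is reflexive. Hence Lipschitz curves in it are differentiable almost everywhere and are the integrals of their derivatives. Its dual is $p'$-uniformly smooth. The mapping
$$K:=J^{-1}:E^*\to E$$
is single-valued and homogeneous, and it is the Fréchet derivative of $\frac12\|\cdot\|^2$ on $E^*$. It is Hölder continuous with exponent $p'-1$ on bounded sets (see [14, 22]). The space $L_q$, $1<q<\infty$, is $\max\{2,q\}$-uniformly convex.

We consider two settings.

* **(E1)** $E$ is $p$-uniformly convex, and $r=p'$.
* **(E2)** $E=L_q$ with $1<q<2$, and $r=\min\{q',3\}$.

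In both we put $\kappa=\min\{1,r-1\}$ and $\nu=1/(r+\kappa)$. Thus
$$\nu=\frac{p-1}{p+1}\ \text{ in (E1)},\qquad \nu=\max\Big\{\frac14,\frac{q-1}{2q-1}\Big\}\ \text{ in (E2)}.$$
The definitions give
$$r\nu\le1,\qquad \frac{2\nu}{1+\nu}\ge\frac1r,\qquad \nu\Big(1+\frac\kappa r\Big)=\frac1r. \tag{2.2}$$

A *modulus* is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies $\omega(ct)\le(c+1)\omega(t)$ for $c>0$. We say that $A$ *has modulus $\omega$* on a set if $\|Au-Av\|\le\omega(\|u-v\|)$ there.

We use two known results.

**Lemma 2.1** (Xu [21]). *Let $\rho_k\ge0$ satisfy $\rho_{k+1}\le(1-\alpha_k)\rho_k+\alpha_k\sigma_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\sigma_k\to0$. Then $\rho_k\to0$.*

**Lemma 2.2** (see [3, 19]). *Let $X$ be reflexive and let $B:X\to2^{X^*}$ be maximal monotone.*

(a) *The set $B^{-1}(0)$ is closed and convex. If $u_n\rightharpoonup u$, $b_n\in Bu_n$ and $\|b_n\|\to0$, then $0\in Bu$.*

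(b) *If $\Psi:X\to\mathbb R$ is continuous and convex, then $B+\partial\Psi$ is maximal monotone.*

(c) *If $\langle u,b\rangle\ge c\|u\|^m$ on the graph of $B$, with $c>0$ and $m>1$, then $B$ is onto.*

We also need an expansion of $K$.

**Lemma 2.3.** *Let $M\ge\mu>0$. There is $C$ such that, for $a,b\in E^*$ of norm at most $M$,*
$$\|Kb-Ka\|\le C\|b-a\|^\kappa, \tag{2.3}$$
$$\|Kb-Ka-S_a(b-a)\|\le C\|b-a\|^{r-1}. \tag{2.4}$$
*In (E1), $S_a=0$. In (E2), (2.4) is asserted for $\|a\|\ge\mu$, with a bounded linear operator $S_a:E^*\to E$.*

*Proof.* Only (2.4) in (E2) is not covered by the facts above. There $Ka=\|a\|^{2-q'}\Phi(a)$, where $\Phi(u)=|u|^{q'-2}u$ acts pointwise. For real $u,v$,
$$|\Phi(v)-\Phi(u)-\Phi'(u)(v-u)|\le C(|u|+|v|)^{q'-r}|v-u|^{r-1}.$$
By Hölder's inequality, $\Phi:L_{q'}\to L_q$ therefore has a first-order expansion on $B(0,M)$, with uniformly bounded linear part and remainder $O(\|b-a\|^{r-1})$.

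The derivative $2K$ of $\|\cdot\|^2$ is Lipschitz on this ball. So, for $\|a\|\ge\mu$ and $\|b-a\|\le\mu/2$, the function $\|\cdot\|^{2-q'}$ has such an expansion with quadratic remainder. Multiplying the two expansions gives (2.4) in this range, since $r-1\le2$, and the operators $S_a$ are uniformly bounded. For $\|b-a\|>\mu/2$ the left side of (2.4) is bounded, and it suffices to enlarge $C$. □

## 3. Main results

Throughout this section $E$ is as in (E1) or (E2). The first lemma bounds second differences of a monotone mapping by the monotonicity pairing. It is related to the transportation formula for enlargements of monotone operators [5].

**Lemma 3.1.** *Let $u=\frac12(u_++u_-)$ and $L>0$. Suppose that $A$ is monotone and satisfies $\|Av-Aw\|\le L\|v-w\|^\nu$ on $B(u,\|u_+-u_-\|)$. Put $D=\langle u_+-u_-,Au_+-Au_-\rangle$. Then*
$$\|Au_++Au_--2Au\|\le3L^{\frac1{1+\nu}}D^{\frac\nu{1+\nu}}.$$

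*Proof.* We may assume $u_+\ne u_-$. Let $0<\rho\le\|u_+-u_-\|$ and $\|z\|\le\rho$. Adding
$$\langle u_+-u-z,Au_+-A(u+z)\rangle\ge0\quad\text{and}\quad\langle u+z-u_-,A(u+z)-Au_-\rangle\ge0$$
gives $\langle z,Au_++Au_--2A(u+z)\rangle\le D/2$. Since $\|A(u+z)-Au\|\le L\rho^\nu$, taking the supremum over $z$ yields
$$\|Au_++Au_--2Au\|\le\frac D{2\rho}+2L\rho^\nu.$$
If $D=0$, let $\rho\to0$. Otherwise take $\rho=(D/L)^{1/(1+\nu)}$, which is allowed because $D\le L\|u_+-u_-\|^{1+\nu}$. □

Fix a modulus $\omega$ and a number $M\ge1$. Let $I=[t_0,t_1]$ have length at most $1$. We call $(A,x,y)$ *$\delta$-admissible on $I$* if:

* $A$ is monotone and has modulus $\omega$ on $B(0,4)$;
* $x,y:I\to B(0,3)$ are $M$-Lipschitz, and $a(t):=Ax(t)$ satisfies $\|a(t)\|\le M$;
* the error $e:=x'+Ka+y$ satisfies $\|e\|\le\delta$ almost everywhere.

For such data put
$$W=\tfrac12\|a\|^2+\langle y,a\rangle,\qquad \mathcal R(I)=W(t_1)-W(t_0)-\int_I\langle y',a\rangle\,dt.$$
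If $a$ were Lipschitz and $e=0$, we would have $\mathcal R(I)=-\int_I\langle x',a'\rangle\le0$. The next lemma gives an approximate form of this inequality without differentiating $a$.

**Lemma 3.2.** *Assume $\omega(t)=o(t^\nu)$ as $t\to0$. Let $\mathcal E(\delta)$ be the supremum of $\mathcal R(I)$ over all such intervals and all $\delta$-admissible data. Then $\mathcal E$ is nonnegative, bounded and nondecreasing, and $\mathcal E(\delta)\to0$ as $\delta\to0$.*

*In (E1), if $\omega(t)=O(t^\alpha)$ with $\nu<\alpha\le1$, then $\mathcal E(\delta)=O(\delta^\rho)$ for every $0<\rho<\frac{\alpha-\nu}{2\nu}$.*

*Proof.* Constants $C$ do not depend on $\delta$, on $I$ or on the data. Clearly $|\mathcal R(I)|\le C$, and the first three properties of $\mathcal E$ follow.

Take $I=[0,T]$. In (E2) we assume during Steps 1–3 that $\|a\|\ge\mu$ on $I$, and we let the constants depend on $\mu>0$. Step 4 removes this assumption.

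For $0<h\le1$ write
$$\Delta_hf(t)=f(t+h)-f(t),\qquad f_h(t)=\frac1h\int_t^{t+h}f,\qquad D_h=\langle\Delta_hx,\Delta_ha\rangle\ge0,$$
$$N(h)=\sup_{0<k\le h}\Big(\int_0^{T-k}\|\Delta_ka\|^r\,dt\Big)^{1/r},\qquad Q(h)=h^{-1/r}N(h).$$
An integral with a negative upper limit is read as $0$.

**Step 1: An averaged energy inequality.** Let $h\le T$ and $W^h=\frac12\|a_h\|^2+\langle y_h,a_h\rangle$. We have $a_h'=\Delta_ha/h$ and $\Delta_hx/h=-(Ka)_h-y_h+e_h$. Hence
$$(W^h)'-\langle y_h',a_h\rangle+\frac{D_h}{h^2}=\frac1h\big\langle K(a_h)-(Ka)_h+e_h,\ \Delta_ha\big\rangle. \tag{3.1}$$

Apply (2.4) at $a(t)$, once with $b=a_h(t)$ and once with $b=a(t+k)$. After averaging over $k\in(0,h)$, the linear terms cancel. Jensen's inequality then gives
$$\|K(a_h(t))-(Ka)_h(t)\|\le C\Big(\frac1h\int_0^h\|\Delta_ka(t)\|^r\,dk\Big)^{\frac{r-1}r}.$$
By Hölder's inequality and Fubini's theorem, the integral over $[0,T-h]$ of the right side of (3.1) is at most $C(N(h)^r+\delta\omega(h))/h$.

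For $\tau\in[t,t+h]$ we have $\|a_h(t)-a(\tau)\|\le C\omega(h)$ and $\|y_h(t)-y(\tau)\|\le Ch$. Therefore, up to errors of size $C(\omega(h)+h)$, we may replace $W^h(0)$ by $W(0)$, $W^h(T-h)$ by $W(T)$, and $\langle y_h',a_h\rangle$ by $(\langle y',a\rangle)_h$. The integral of the last function over $[0,T-h]$ differs from $\int_I\langle y',a\rangle$ by at most $Ch$. Integrating (3.1), we obtain
$$\mathcal R(I)+\frac1{h^2}\int_0^{T-h}D_h\,dt\le C\Big(Q(h)^r+\Big(1+\frac\delta h\Big)\omega(h)+h\Big). \tag{3.2}$$
This also holds for $T<h\le1$, because then $|\mathcal R(I)|\le C(\omega(h)+h)$.

**Step 2: Comparison of the scales $h$ and $2h$.** Put $\eta(h)=\sup_{0<t\le h}\omega(t)/t^\nu$, so that $\eta(h)\to0$ as $h\to0$. Choose $h_0\le1/(2M)$ with $\eta(h_0)\le1$. Let $\delta\le h\le h_0$ and $0<k\le h$.

From (3.2) at scale $2k$, and $|\mathcal R(I)|\le C$,
$$\int_0^{T-2k}D_{2k}\,dt\le C\big(kN(2k)^r+k^2+k\delta\big)\le Ch^2(1+Q(2h))^r. \tag{3.3}$$

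For $t\in[0,T-2k]$ let $u(t)=\frac12(x(t)+x(t+2k))$ and $\zeta(t)=\|u(t)-x(t+k)\|$. Then $\zeta(t)\le\frac12\int_t^{t+k}\|\Delta_kx'\|$. By (2.3),
$$\|\Delta_kx'\|\le C\|\Delta_ka\|^\kappa+Mk+2\delta.$$
Thus
$$\int_0^{T-2k}\zeta\,dt\le Ch\big(N(2h)^\kappa+h\big)\le Ch^{1+\kappa/r}(1+Q(2h)). \tag{3.4}$$

The ball $B(u(t),2Mh)$ lies in $B(0,4)$ and contains $x(t+k)$. On it, $A$ is $\nu$-Hölder with constant $C\eta(h)$. Lemma 3.1, with $u_-=x(t)$ and $u_+=x(t+2k)$, gives
$$\|\Delta_k^2a(t)\|\le C\eta(h)^{\frac1{1+\nu}}D_{2k}(t)^{\frac\nu{1+\nu}}+C\eta(h)\zeta(t)^\nu.$$
Take $L_r$ norms in $t$. By Jensen's inequality, (3.3), (3.4) and the three relations in (2.2),
$$\Big(\int_0^{T-2k}\|\Delta_k^2a\|^r\,dt\Big)^{1/r}\le C\eta(h)^{\frac1{1+\nu}}h^{1/r}(1+Q(2h)).$$

On $[0,T-2k]$ we have $\Delta_ka=\frac12\Delta_{2k}a-\frac12\Delta_k^2a$. The rest of $[0,T-k]$ has length at most $h$, and there $\|\Delta_ka\|\le C\omega(h)\le C\eta(h)$. Taking the supremum over $k$ and dividing by $h^{1/r}$, we get
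$$Q(h)\le2^{\frac1r-1}Q(2h)+C_1\eta(h)^{\frac1{1+\nu}}(1+Q(2h))\qquad(\delta\le h\le h_0), \tag{3.5}$$
with $C_1$ independent of $h_0$.

**Step 3: Iteration over scales.** Fix $\xi\in(2^{1/r-1},1)$. Decrease $h_0$ so that $2^{1/r-1}+C_1\eta(h_0)^{1/(1+\nu)}\le\xi$. Put $h_j=2^{-j}h_0$ and
$$Q_0=2Mh_0^{-1/r},\qquad Q_j=\xi Q_{j-1}+C_1\eta(h_j)^{\frac1{1+\nu}}.$$
These numbers do not depend on the data, and $Q_j\to0$. By (3.5), $Q(h_j)\le Q_j$ as long as $h_j\ge\delta$. For $\delta\le h_0$, choose $j$ with $\delta\le h_j<2\delta$. Then (3.2) gives
$$\mathcal R(I)\le C\big(Q_j^r+\omega(\delta)+\delta\big), \tag{3.6}$$
and the right side tends to $0$ with $\delta$.

Now consider the Hölder case of (E1). Here $1+\nu=2r\nu$, so
$$\frac\rho r<\frac{\alpha-\nu}{1+\nu}\le\frac{1-\nu}{1+\nu}=1-\frac1r.$$
We may therefore take $\xi=2^{-\rho/r}$. Since $\eta(h)=O(h^{\alpha-\nu})$, the recursion gives $Q_j=O(\xi^j)$, that is, $Q_j^r=O(\delta^\rho)$. Also $\nu\ge1/3$ implies $\rho<(3\alpha-1)/2\le\alpha$. Hence (3.6) is $O(\delta^\rho)$.

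**Step 4: Small values of $a$ in (E2).** Let $\mathcal E_\mu(\delta)$ be the supremum of the positive part of $\mathcal R$ over data with $\|a\|\ge\mu$. We have shown that $\mathcal E_\mu(\delta)\to0$ as $\delta\to0$, for each $\mu\in(0,1)$.

For general data, divide $I$ into $n$ equal intervals, and note that $\mathcal R$ is additive. On an interval where $\|a\|>\mu$ throughout, $\mathcal R\le\mathcal E_\mu(\delta)$. In any other interval, let $t'$ and $t''$ be the first and last times at which $\|a\|\le\mu$. The parts before $t'$ and after $t''$ each contribute at most $\mathcal E_\mu(\delta)$. For the middle part, $|W(t')|+|W(t'')|\le C\mu$ and $\|a\|\le\mu+C\omega(1/n)$ on $[t',t'']$, with $C$ independent of $\mu$. Summing,
$$\mathcal E(\delta)\le2n\,\mathcal E_\mu(\delta)+Cn\mu+C\omega(1/n).$$
Let $\delta\to0$, then $\mu\to0$, then $n\to\infty$. □

We can now prove the main theorem.

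**Theorem 3.3.** *Let $E$ and $\nu$ be as in (E1) or (E2), and let $\omega$ be a modulus with $\omega(t)=o(t^\nu)$ as $t\to0$. There exist $\gamma_0>0$ and a nondecreasing function $\varphi:(0,1)\to(0,\infty)$ with $\varphi(0+)=0$, depending only on $E$ and $\omega$, with the following property.*

*Let $A:E\to E^*$ be maximal monotone with $A^{-1}(0)\ne\emptyset$, and let $x^*$ be its zero of least norm. Let $\{x_n\}$ be given by (1.1), where $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy:*

(i) *$\{\theta_n\}$ is nonincreasing and tends to $0$;*

(ii) *$\sum\lambda_n\theta_n=\infty$ and $\varphi(\lambda_n)=o(\theta_n^3)$;*

(iii) *$\epsilon_n:=\dfrac{\theta_n/\theta_{n+1}-1}{\lambda_n\theta_n}\to0$.*

*Assume that $A$ has modulus $\omega$ on $B(0,4R)$, where $R=\max\{1,\|x_1\|,\|x^*\|,\|Ax_1\|/\theta_1\}$, and that*
$$\varphi(\lambda_n)\le\gamma_0\theta_n^3\quad\text{and}\quad\epsilon_n\le\tfrac1{10}\qquad\text{for all }n. \tag{3.7}$$
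*Then $x_n\to x^*$ strongly, and $\|Ax_n\|/\theta_n\to\|x^*\|$.*

*In (E1), if $\omega(t)=O(t^\alpha)$ as $t\to0$ with $\nu<\alpha\le1$, one may take $\varphi(\lambda)=\lambda^\sigma$, with $\gamma_0$ depending also on $\sigma$, for any*
$$0<\sigma<\frac{\alpha\,[\alpha(p+1)-(p-1)]}{2(p-1)^2}. \tag{3.8}$$

*Proof.* The sequence $x_n/R$ satisfies (1.1) for the mapping $R^{-1}A(R\,\cdot)$. This mapping has modulus $2\omega$ on $B(0,4)$, because $\omega(Rt)/R\le2\omega(t)$. After replacing $\omega$ by $2\omega$, we may thus assume $R=1$. Put $d=\|x^*\|\le1$ and $M=\omega(4)+4$.

**Step 1: Interpolation.** Let $t_n=\sum_{i<n}\lambda_i$, so that $t_n\to\infty$. Define $x(t)$ and $1/\theta(t)$ by affine interpolation of the values $x_n$ and $1/\theta_n$ at the times $t_n$. Put $a=Ax$ and $y=\theta x$. On $(t_n,t_{n+1})$,
$$x'=-Ka(t_n)-y(t_n),\qquad \theta'=-\epsilon_n\theta^2.$$

Let $T^*\in(0,\infty]$ be the first time at which $\|x(t)\|=3$. Up to time $T^*$ we have $\|a\|=\|Ax-Ax^*\|\le\omega(4)$, so $x$ and $y$ are $M$-Lipschitz. By (2.3), the error $e=x'+Ka+y$ satisfies
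$$\|e(t)\|\le\delta(\lambda_n)\qquad(t_n<t<t_{n+1},\ t\le T^*),$$
where $\delta(\lambda)=C(\omega(\lambda)^\kappa+\lambda)$. With $\mathcal E$ from Lemma 3.2, define
$$\varphi(\lambda)=\mathcal E(\delta(\lambda))+2M\delta(\lambda),\qquad\gamma_0=\tfrac1{20}.$$

In the Hölder case of (E1), $\delta(\lambda)=O(\lambda^{\alpha/(p-1)})$. Condition (3.8) allows $\rho=\sigma(p-1)/\alpha$ in Lemma 3.2, so $\varphi(\lambda)\le C\lambda^\sigma$. The last assertion of the theorem therefore follows from the general one by decreasing $\gamma_0$.

**Step 2: The gap function.** Put
$$V=\tfrac12\|a\|^2+\langle y,a\rangle+\tfrac12\|y\|^2,\qquad U=V/\theta^2.$$
Monotonicity gives $\langle x,a\rangle\ge\langle x^*,a\rangle\ge-d\|a\|$. Using this and $\langle y,a\rangle\ge-\|y\|\|a\|$, we have
$$2U\ge\Big(\frac{\|a\|}\theta-d\Big)^2+\|x\|^2-d^2,\qquad 2V\ge(\|a\|-\|y\|)^2. \tag{3.9}$$

Let $t<T^*$ be a point of $(t_n,t_{n+1})$ at which $\|y\|^2$ is differentiable, and let $j\in Jy(t)$. The function $\tau\mapsto\frac12\|y(\tau)\|^2-\langle y(\tau),j\rangle$ has a minimum at $t$, so $(\frac12\|y\|^2)'=\langle y',j\rangle$ there. Moreover,
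$$y'=-\theta(Ka+y)-\epsilon_n\theta y+\theta e.$$
Since $\langle Ka,j\rangle\ge-\frac12\|a\|^2-\frac12\|y\|^2$, we have $\langle Ka+y,a+j\rangle\ge V$. Since $\|a\|\le\|y\|+\sqrt{2V}$, we also have
$$-\langle y,a+j\rangle\le\theta d\|a\|-\|y\|^2\le V+\theta^2.$$
Consequently,
$$\langle y',a\rangle+\big(\tfrac12\|y\|^2\big)'=\langle y',a+j\rangle\le-0.9\,\theta V+\epsilon_n\theta^3+2M\delta(\lambda_n). \tag{3.10}$$

**Step 3: The trajectory is bounded and $U(t)\to0$.** For an integer $k\ge0$ put $\vartheta_k=\theta(k)$. Let $F_k$ be the finite set of $n$ for which $[t_n,t_{n+1}]$ meets $[k,k+1]$. The slope of $1/\theta$ lies in $[0,1/10]$. Hence
$$\frac{\vartheta_k}{\vartheta_{k+1}}\le1+0.1\,\vartheta_k,\qquad \theta_n\le1.1\,\vartheta_k\ \ (n\in F_k),\qquad\sum_k\vartheta_k=\infty.$$
Set
$$b_k=\max_{n\in F_k}\epsilon_n+2\max_{n\in F_k}\frac{\varphi(\lambda_n)}{\theta_n^3}.$$
Then $b_k\le1/5$ and $b_k\to0$. Since $V=W+\frac12\|y\|^2$, Lemma 3.2 and (3.10) give
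$$V(t)-V(s)\le-0.8\,\vartheta_k\int_s^tV+b_k\vartheta_k^3\qquad(k\le s\le t\le\min\{k+1,T^*\}). \tag{3.11}$$
As $V\ge0$, this implies
$$U(t)\le1.21\,(U(k)+b_k)\qquad(k\le t\le\min\{k+1,T^*\}). \tag{3.12}$$

Suppose $k+1\le T^*$. Then (3.11) also gives $V(s)\ge V(k+1)-b_k\vartheta_k^3$ on $[k,k+1]$. Inserting this into (3.11) on the whole interval, we obtain
$$(1+0.8\,\vartheta_k)V(k+1)\le V(k)+2b_k\vartheta_k^3.$$
For $0\le\vartheta\le1$ one has $(1+0.1\vartheta)^2/(1+0.8\vartheta)\le1-\vartheta/4$. Therefore
$$U(k+1)\le\Big(1-\frac{\vartheta_k}4\Big)U(k)+2b_k\vartheta_k. \tag{3.13}$$

Since $R=1$, we have $U(0)\le2$. By (3.13), $U(k)\le2$ for all integers $k\le T^*$, and by (3.12), $U(t)<3$ up to time $T^*$. Now (3.9) gives $\|x(t)\|^2\le7$ up to time $T^*$, which forces $T^*=\infty$. Lemma 2.1 applied to (3.13) gives $U(k)\to0$, and (3.12) gives $U(t)\to0$.

**Step 4: Strong convergence.** By (3.9), $\|Ax_n\|/\theta_n$ is bounded and $\limsup\|x_n\|\le d$. In particular $Ax_n\to0$. By Lemma 2.2(a), every weak cluster point of $\{x_n\}$ is a zero of norm at most $d$, and so equals $x^*$. Thus $x_n\rightharpoonup x^*$ and $\|x_n\|\to\|x^*\|$. Uniform convexity yields $x_n\to x^*$. Finally, (3.9) gives $\|Ax_n\|/\theta_n\to d$. □

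**Remark 3.4.** Parameters satisfying (i)–(iii) and (3.7) exist for every $\varphi$ and $\gamma_0$, with steps below any given $\lambda_*\in(0,1)$. Recursively, put $\theta_n=(25+t_n)^{-1/2}$, where $t_n=\sum_{i<n}\lambda_i$. Let $\lambda_n$ be the largest number $2^{-i}\lambda_*$, $i\ge0$, with $\varphi(\lambda_n)\le\gamma_0\theta_n^4$. If $t_n$ were bounded, $\lambda_n$ would be bounded below, which is impossible. Hence $t_n\to\infty$. Also $\epsilon_n\le\theta_n/2$ and $\sum\lambda_n\theta_n\ge\int_0^\infty(25+t)^{-1/2}dt=\infty$.

When $\varphi(\lambda)=\lambda^\sigma$, one can take
$$\lambda_n=(n+n_0)^{-a},\qquad\theta_n=(1+n/n_0)^{-b},\qquad0<3b<\sigma a,\quad a+b<1.$$
Indeed,
$$\frac{\lambda_n^\sigma}{\theta_n^3}=n_0^{-\sigma a}\Big(1+\frac n{n_0}\Big)^{3b-\sigma a},\qquad\epsilon_n\le b\,n_0^{a-1}\Big(1+\frac n{n_0}\Big)^{a+b-1}.$$
So (i)–(iii) hold for every $n_0\ge1$, and (3.7) holds for large $n_0$. Since $\theta_1\ge1/2$, the radius $R$ stays bounded as $n_0$ grows. We do not claim that the range (3.8) is optimal.

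For a global modulus, no smallness condition is needed.

**Corollary 3.5.** *Let $E$, $\omega$ and $\varphi$ be as in Theorem 3.3. Let $A:E\to E^*$ be maximal monotone, have a zero, and have modulus $\omega$ on all of $E$. Under (i)–(iii) alone, (1.1) converges strongly to the zero of least norm for every $x_1\in E$.*

*Proof.* Condition (3.7) holds from some index $N$ on. Apply Theorem 3.3 with starting point $x_N$, noting that $\varphi$ and $\gamma_0$ do not depend on $R$. □

We now specialize to Lebesgue spaces.

**Corollary 3.6.** *Let $E=L_q$, $1<q<2$. Let $A:E\to E^*$ be maximal monotone, have a zero, and be $\alpha$-Hölder on bounded sets, where $\max\{\frac14,\frac{q-1}{2q-1}\}<\alpha\le1$. For each $x_1$ there are $\varphi$ and $\gamma_0$ such that (1.1), with the recursive parameters of Remark 3.4, converges strongly to the zero of least norm.*

*Proof.* Here $\theta_1=1/5$, which fixes $R$. Apply Theorem 3.3 in setting (E2) with $\omega(t)=Lt^\alpha$, where $L$ is a Hölder constant of $A$ on $B(0,4R)$. □

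**Corollary 3.7.** *Let $E=L_p$, $2\le p<\infty$. Let $A:E\to E^*$ be maximal monotone, have a zero, and be $\alpha$-Hölder on bounded sets, where $\frac{p-1}{p+1}<\alpha\le1$. Let $\sigma$ satisfy (3.8), and use the power parameters of Remark 3.4. For each $x_1$ and all sufficiently large $n_0$, (1.1) converges strongly to the zero of least norm, and $\|Ax_n\|=O(n^{-b})$.*

*Proof.* The space $L_p$ is $p$-uniformly convex, so Theorem 3.3 applies in setting (E1). □

## 4. Applications to maximal monotone mappings and optimality

### 4.1. Examples

Let $E=L_q(0,1)$ with $q\ne2$, and let $e_1,e_2$ be disjointly supported unit vectors. Put $u=2e_1+e_2$ and $Ax=\langle x,Ju\rangle Ju$. This is the derivative of $\frac12\langle x,Ju\rangle^2$. For $x=e_1-be_2$ with $b>0$, the number $\langle J^{-1}Ax,Jx\rangle$ is a positive multiple of
$$(2^{q-1}-b)(2-b^{q-1}).$$
It is negative when $b$ lies strictly between $2^{q-1}$ and $2^{1/(q-1)}$. So $J^{-1}A$ is not accretive, and Theorem CSD does not apply. Corollary 3.5 applies to this mapping, and to every Lipschitz monotone mapping with a zero.

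For a non-Lipschitz example, let $p\ge2$, $\frac{p-1}{p+1}<\alpha<1$ and $f\in L_{p'}(0,1)$. The mapping
$$(Ax)(t)=|x(t)|^\alpha\operatorname{sgn}x(t)+\int_0^tx(s)\,ds-f(t)$$
from $L_p(0,1)$ to $L_{p'}(0,1)$ is monotone and has the global modulus $2t^\alpha+t$. Being continuous, it is maximal monotone. Corollary 3.5 applies whenever $Ax=0$ is solvable.

### 4.2. Optimality of the exponent

Write $\ell_s^2$ for $\mathbb R^2$ with the $\ell_s$ norm.

**Theorem 4.1.** *Let $E=L_q(\mathbb R)$ with $1<q<\infty$ and $q\ne2$, or let $q=2$ and $E=L_2(\mathbb R;\ell_{3/2}^2)$. There exist $L,\lambda_*>0$ and $x_1\in E$ with the following property. For all sequences $\{\lambda_n\}\subset(0,\lambda_*]$ and $\{\theta_n\}\subset[0,1]$, there is a maximal monotone mapping $A:E\to E^*$ such that*
$$A0=0,\qquad\|Au-Av\|\le L\|u-v\|^{\frac{q-1}{q+1}}\quad(u,v\in E),$$
*and the sequence (1.1) satisfies $\|Ax_n\|\ge1$ for all $n$. In particular, no subsequence converges strongly to a zero of $A$.*

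*Proof.* We first assume $\lambda_n,\theta_n\le\varepsilon$, where $\varepsilon\in(0,1)$ is small and depends only on $E$. All constants below depend only on $E$. We prescribe the values of $A$ along an orbit, check monotonicity there, and then extend.

**Step 1: A travelling profile.** Write $E=L_q(\mathbb R;Y)$, and let $j:Y\to Y^*$ be the derivative of $\frac1q\|\cdot\|_Y^q$. Then $Jf=\|f\|^{2-q}\,j\circ f$. Let $g$ take the values $y_0,y_1,y_2$ on $[0,1),[1,2),[2,3)$ and vanish elsewhere, where
$$(y_0,y_1,y_2)=\begin{cases}(2,-1,-1),&Y=\mathbb R,\\ \big((1,1),(-1,0),(0,-1)\big),&Y=\ell_{3/2}^2.\end{cases}$$
With a sign to be chosen, put
$$s(t)=g(\cdot\pm t)/\|g\|,\qquad w(t)=Js(t),\qquad c(u)=\langle s(t),w(t+u)\rangle.$$
The function $c$ does not depend on $t$. It is continuous, affine between consecutive integers, and zero for $|u|\ge3$. Also $c\le c(0)=1$, and $\int c=0$ because $\int g=0$.

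Write $[y,z]=\langle z,jy\rangle-\langle y,jz\rangle$. With the plus sign,
$$\|g\|^q\big(c(-1)-c(1)\big)=[y_0,y_1]+[y_1,y_2],\qquad\|g\|^q\big(c(-2)-c(2)\big)=[y_0,y_2].$$
In both cases $[y_1,y_2]=0$ and $[y_0,y_1]=[y_0,y_2]\ne0$. This common value is $2-2^{q-1}$ for $Y=\mathbb R$ and $1-2^{1/3}$ for $Y=\ell_{3/2}^2$. Changing the sign replaces $c(u)$ by $c(-u)$. We can therefore choose the sign so that, for some $b>0$,
$$c(-u)-c(u)=b\min\{u,1,(3-u)_+\}\qquad(u\ge0).$$

Let $P(u)=\int_u^\infty c$. Then $P$ vanishes for $|u|\ge3$, and for $h\ge0$,
$$P(h)+P(-h)-2P(0)=\int_0^h\big(c(-u)-c(u)\big)\,du\ge\frac b2\min\{h,1\}^2. \tag{4.1}$$
Taking $h=3$ in the equality gives $P(0)=-b$.

**Step 2: The orbit.** Let $t_n=\sum_{i<n}\lambda_i$, and define
$$x_1=\int_{-3}^0s(u)\,du,\qquad x_{n+1}=(1-\lambda_n\theta_n)x_n+\lambda_ns(t_n),\qquad a_n=-w(t_n).$$
Then $\|a_n\|=1$, and $\{x_n\}$ is the sequence (1.1) for any $A$ with $Ax_n=a_n$.

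For $\tau\ge0$ put $f_n(\tau)=\langle x_n,w(\tau)\rangle$. Then $f_1=P$ on $[0,\infty)$, and
$$f_{n+1}(\tau)=(1-\lambda_n\theta_n)f_n(\tau)+\lambda_nc(\tau-t_n).$$
Thus $f_n$ is a linear combination of $P$ and the functions $\lambda_ic(\cdot-t_i)$, $i<n$, with coefficients in $[0,1]$. For every $\tau$,
$$\sum_{i:\,|\tau-t_i|\le4}\lambda_i\le9. \tag{4.2}$$
Hence the functions $f_n$ have a common Lipschitz constant.

The difference $\beta_n=f_n(\tau)-P(\tau-t_n)$ satisfies $\beta_1=0$ and
$$\beta_{n+1}=(1-\lambda_n\theta_n)\beta_n-\lambda_n\theta_nP(\tau-t_n)+\int_{t_n}^{t_{n+1}}\big(c(\tau-t_n)-c(\tau-u)\big)\,du.$$
The last two terms are $O(\varepsilon\lambda_n)$, and they vanish unless $|\tau-t_n|\le4$. By (4.2),
$$|f_n(\tau)-P(\tau-t_n)|\le C\varepsilon\qquad(n\ge1,\ \tau\ge0). \tag{4.3}$$

**Step 3: Monotonicity on the orbit.** Add the pair $(x_0,a_0)=(0,0)$. For distinct indices put $d_{kn}=\min\{1,|t_n-t_k|\}$ if $k,n\ge1$, and $d_{kn}=1$ if one of them is $0$. We claim that, for small $\varepsilon$,
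$$\langle x_n-x_k,a_n-a_k\rangle\ge\frac b4\,d_{kn}^2\qquad(0\le k<n). \tag{4.4}$$

If $k=0$, the left side is $-f_n(t_n)\ge b-C\varepsilon$, by (4.3).

Let $k\ge1$ and $h=t_n-t_k$. If $h\ge1$, the left side is
$$f_n(t_k)+f_k(t_n)-f_n(t_n)-f_k(t_k)\ge\frac b2-C\varepsilon,$$
by (4.1) and (4.3).

If $h<1$, the recursion shows that the left side equals
$$\sum_{i=k}^{n-1}\lambda_i\big(c(t_k-t_i)-c(t_n-t_i)\big)-\sum_{i=k}^{n-1}\lambda_i\theta_i\big(f_i(t_k)-f_i(t_n)\big).$$
The second sum is at most $C\varepsilon h^2$ in absolute value. The first is a left Riemann sum of $u\mapsto c(t_k-u)-c(t_n-u)$ on $[t_k,t_n]$. This function is nonincreasing, because $c$ is nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$. So the sum is at least the integral, which is $bh^2/2$.

In all three cases (4.4) follows once $\varepsilon$ is small enough.

**Step 4: An auxiliary convex function.** Put $m=2q'$. For $n\ge1$ the $a_n$ are translates of one step function, so
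$$\|a_n-a_k\|^m\le Cd_{kn}^2. \tag{4.5}$$

Let $\psi_n=\mathbf 1_{[0,1]}*a_n$. In this step, $L_2$ norms and dot products use the Euclidean structure of $Y^*$. We have $\psi_0=0$. The other $\psi_n$ are the translates $\psi(\cdot\pm t_n)$ of one nonzero, compactly supported Lipschitz function $\psi$.

The ratio $\|\psi(\cdot+h)-\psi\|_2/\min\{1,h\}$ is positive and continuous for $h>0$. It tends to $\|\psi'\|_2>0$ as $h\to0$, and it is constant for large $h$. Therefore
$$C^{-1}d_{kn}\le\|\psi_n-\psi_k\|_2\le Cd_{kn}. \tag{4.6}$$

Define $z_n\in E$ and affine functions $l_n$ on $E^*$ by
$$\langle z_n,a\rangle=\int\psi_n\cdot(\mathbf 1_{[0,1]}*a),\qquad l_n(a)=\langle z_n,a\rangle-\tfrac12\|\psi_n\|_2^2.$$
The sequence $\{z_n\}$ is bounded, and
$$l_k(a_k)-l_n(a_k)=\tfrac12\|\psi_n-\psi_k\|_2^2,\qquad\langle z_n-z_k,a_n-a_k\rangle=\|\psi_n-\psi_k\|_2^2. \tag{4.7}$$

We use an envelope dual to those of smooth convex extension theory (compare [2]):
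$$\Psi(a)=\sup_{n\ge0}\big(l_n(a)+c_1\|a-a_n\|^m\big),\qquad c_1>0.$$
This function is convex and bounded on bounded sets, hence continuous. For small $c_1$, (4.5)–(4.7) give $\Psi(a_k)=l_k(a_k)$. Since $\Psi\ge l_k$, it follows that $z_k\in\partial\Psi(a_k)$.

The space $E^*$ is $m$-uniformly convex. In the scalar case this holds because $m\ge\max\{2,q'\}$. In the other case $m=4$, and $E^*=L_2(\mathbb R;\ell_3^2)$ is $3$-uniformly convex, since $X$ and $L_2(X)$ have equivalent moduli of convexity [14, Theorem 1.e.9]. Applying (2.1) to each term of the supremum gives, for some $c_2>0$,
$$\Psi\Big(\frac{a+\tilde a}2\Big)\le\frac12\Psi(a)+\frac12\Psi(\tilde a)-c_2\|a-\tilde a\|^m.$$
Combining this with the subgradient inequalities at $a$ and $\tilde a$, evaluated at the midpoint, we obtain
$$\langle z-\tilde z,a-\tilde a\rangle\ge4c_2\|a-\tilde a\|^m\qquad(z\in\partial\Psi(a),\ \tilde z\in\partial\Psi(\tilde a)). \tag{4.8}$$

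**Step 5: The extension.** By (4.4), (4.6) and (4.7), the set $\{(a_n,x_n-c_3z_n):n\ge0\}$ is monotone in $E^*\times E$ for small $c_3>0$. By Zorn's lemma, it extends to a maximal monotone operator $B_0:E^*\to2^E$. Put
$$B=B_0+c_3\,\partial\Psi.$$
Then $x_n\in Ba_n$ for all $n\ge0$, and $B$ satisfies (4.8) with the constant $4c_2c_3$. By Lemma 2.2(b) and (c), $B$ is maximal monotone and onto.

Hence $A=B^{-1}$ is maximal monotone, single-valued and defined on all of $E$, with
$$4c_2c_3\|Au-Av\|^{m-1}\le\|u-v\|.$$
Here $1/(m-1)=(q-1)/(q+1)$. Also $A0=0$ and $Ax_n=a_n$. This proves the assertion when $\lambda_n,\theta_n\le\varepsilon$.

Finally, let $\lambda_*=\varepsilon^2$. Given $\lambda_n\le\lambda_*$ and $\theta_n\le1$, apply the construction to $\lambda_n/\varepsilon$ and $\varepsilon\theta_n$, obtaining a mapping $\tilde A$. Then $A=\tilde A/\varepsilon$ generates the same sequence with the parameters $\lambda_n,\theta_n$, and $\|Ax_n\|=1/\varepsilon\ge1$. □

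**Corollary 4.2.** *For every $p\ge2$ there are a uniformly smooth, $p$-uniformly convex space $E$ and a constant $L$ such that, for $\omega(t)=Lt^{(p-1)/(p+1)}$, no choice of $\varphi$ and $\gamma_0$ has the property stated in Theorem 3.3.*

*Proof.* For $p>2$ take $E=L_p(\mathbb R)$. For $p=2$ take $E=L_2(\mathbb R;\ell_{3/2}^2)$, which is $2$-uniformly convex by integration of (2.1). Both spaces have uniformly convex duals, so they are uniformly smooth. Given $\varphi$ and $\gamma_0$, Remark 3.4 provides parameters satisfying (i)–(iii) and (3.7) with $\lambda_n\le\lambda_*$. Apply Theorem 4.1 to these parameters. □

**Remark 4.3.** The mapping in Theorem 4.1 depends on the parameters, but $x_1$, $L$ and the zero at the origin do not. The constant $\gamma_0$ in the proof of Theorem CSD is computed from the space, the starting point, a zero, and a bound for $A$ on a ball. It can therefore be chosen uniformly for all these mappings. So Theorem CSD, with that constant, is false in every $L_q(\mathbb R)$, $q\ne2$, if accretivity is omitted.

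Moreover, in the construction $x_n$ and $Ax_n$ depend only on the parameters with index less than $n$. Theorem 4.1 thus also holds for any deterministic rule that selects $(\lambda_n,\theta_n)\in(0,\lambda_*]\times[0,1]$ from the observed values $x_1,Ax_1,\dots,x_n,Ax_n$.
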